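# Reset control systems: an entropy bound, and stable loops that no reset schedule stabilizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability of a zero-crossing reset control system can be tested through the periodic points of its angle map, or through dwell-time conditions. It is shown that both tests can fail on the same stable system, for a common reason. Consider a loop with $d$ observable non-reset states, whose reset states are driven only by the error and act on it with relative degree at least two. Suppose that every prescribed reset schedule expands volume at rate at least $\delta$, that zero-crossing solutions decay at rate $\gamma$, and that $\kappa=\delta+d\gamma>0$. Then orbits of the angle map merge at an exponential rate of at least $\kappa$. For $d=3$, the reset interval sequences have entropy at least $\kappa$ per unit time in the limit of vanishing dwell-time, and both bounds are sharp. Nearly extremal controllers, with one non-reset state and finitely many reset states, are constructed for every second-order plant without zeros. For $\delta,\gamma>0$ and small dwell-times, the resulting loops are globally asymptotically stable, no prescribed schedule stabilizes them, and their angle maps have infinitely many periodic points.

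*Notation*: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbf b_1,\mathbf b_2,\dots$ is the standard basis. Primes on functions denote time derivatives, $i$ is the imaginary unit, and logarithms are natural.

## 1. Introduction

A reset controller is a linear controller some of whose states are set to zero when an event occurs. The idea goes back to Clegg [7] and to Krishnan and Horowitz [12], and in its original form the event is a zero crossing of the error [2, 4]. Baños and Barreiro [1] modeled this law as a hybrid inclusion [10] with a minimum dwell-time, and gave two kinds of stability criteria. The first uses the *angle map*, which sends the direction of one after-reset state to that of the next. It requires finitely many periodic points that attract every direction. The second, which builds on [3, 5], treats the reset intervals as given and asks for a Lyapunov function that decreases along every interval sequence in a dwell-time range. A numerical example in [1] has chaotic intervals, which obstruct the first criterion. The conservatism of the second is attributed there to the fact that the loop generates only a small part of the sequences being tested.

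This work asks how far these criteria can be improved. One might hope that the Lyapunov test, restricted to the sequences that actually occur, would cover the chaotic cases. It does not: there are stable loops for which *every* sequence fails the test (Corollary 4.2). Under a structural assumption, which holds for observable full or right reset loops around plants of relative degree at least two, the two obstructions are linked. If the state decays faster than the volume growth of prescribed schedules allows, the angle map must expand and fold (Proposition 3.1). With three non-reset states this gives a lower bound on the entropy of the reset intervals (Proposition 3.4), and the bound is sharp (Proposition 4.1).

The closest earlier results concern other system classes. Stanford and Urbano [15] showed that state-dependent switching can stabilize matrices of determinant one. Dettmann, Jungers and Mason [8] bounded the achievable rate by counting the products needed to cover the sphere, in the spirit of data-rate theorems [13]. Gleizer and Mazo [9] proved that periodic event-triggered control needs aperiodic or chaotic traffic to outperform periodic sampling. These results use finitely many matrices. Here the matrices form a continuum, and the corresponding entropy bound is false without the structural assumption (Example 3.5).

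Three known ideas are used below: flux computations for hybrid systems (see Clark and Bloch [6]), folding as a measure of non-invertibility (Ruelle [14]), and the insertion of fast loops into a curve, as in convex integration [11].

### 1.1. Background: the time-regularized reset control system

Without exogenous inputs, write the closed-loop state as $\mathbf x=(\mathbf z,\mathbf w)\in\mathbb R^d\times\mathbb R^{n-d}$, where $\mathbf w$ collects the states that are reset. The flow matrix and the error are

$$A=\begin{pmatrix}F&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad e=c\mathbf z .$$

With a discrete state $q\in\{1,-1\}$ and a timer $\tau\ge0$, the model of [1] is

$$\mathcal H_{\tau_m}:\quad\begin{cases}\dot{\mathbf x}=A\mathbf x,\quad\dot\tau=1,& qe\le0\ \text{ or }\ \tau\le\tau_m,\\ \mathbf w^+=0,\quad q^+=-q,\quad\tau^+=0,& qe\ge0\ \text{ and }\ \tau\ge\tau_m.\end{cases}\tag{1}$$

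Variables not shown are unchanged, and solutions $\mathbf x(t,j)$ are understood as in [10]. The system $\mathcal H_0$ is the unregularized one. Stability refers to the set $\{\mathbf x=0\}$.

Let $J\mathbf z=(\mathbf z,0)$ and $M(t)=J^\top e^{At}J$. A *schedule* is a prescribed sequence of reset instants with no finite accumulation point. Under a schedule, starting from $\mathbf w=0$, the transition matrix of $\mathbf z$ is the product of the matrices $M$ over the successive intervals.

### 1.2. Organization of the manuscript

Section 2 derives a volume identity for the angle map. Section 3 proves the lower bounds. Section 4 constructs the stable loops and proves sharpness.

## 2. From the Poincaré map to a volume identity

*Assumption A*: $d\ge2$, the pair $(c,F)$ is observable, $A_{21}=Bc$ for some column $B$, and $cA_{12}=0$.

The condition on $A_{21}$ says that the reset states are driven by the non-reset states only through the error. It holds for full reset controllers and for the right reset controllers of [1]. The last condition holds if the plant has relative degree at least two. The chaotic example in [1, Section 4.3] satisfies Assumption A with $d=3$.

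Put $\Sigma=\ker c$ and $\nu(\mathbf z)=cF\mathbf z$. Assumption A gives $\dot e=\nu(\mathbf z)$, and $AJ\mathbf z=JF\mathbf z$ for $\mathbf z\in\Sigma$. Hence

$$cM'(t)=cFM(t),\qquad M'(t)\mathbf z=M(t)F\mathbf z\quad(\mathbf z\in\Sigma).\tag{2}$$

Observability gives $\Sigma+F\Sigma=\mathbb R^d$.

### 2.1. Regular trajectories and their complexity

A state $\mathbf z\in\Sigma$ with $\nu(\mathbf z)<0$ is *regular* if $cM(t)\mathbf z$ has a first positive zero $T(\mathbf z)$ and this zero is simple. Regular states form an open cone in $\Sigma$, on which $T$ is analytic. Define

$$g(\mathbf z)=-M(T(\mathbf z))\mathbf z,\qquad \Pi(\mathbf s)=\frac{g(\mathbf s)}{\|g(\mathbf s)\|},$$

where $\mathbf s$ is a regular point of the hemisphere $S=\{\mathbf s\in\Sigma:\|\mathbf s\|=1,\ \nu(\mathbf s)<0\}$. The map $\Pi$ takes values in $S$. Where $T\ge\tau_m$, it coincides with the angle map of $\mathcal H_{\tau_m}$ defined in [1].

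A *regular trajectory* is a pair $(k,\mathbf s)$ for which $\Pi^k(\mathbf s)$ is defined. Its *word* is $(\tau_1,\dots,\tau_k)$, with $\tau_j=T(\Pi^{j-1}\mathbf s)$, and its *duration* is $t_k(\mathbf s)=\sum_j\tau_j$. It describes a solution of $\mathcal H_{\tau_m}$ whenever $\tau_m\le\min_j\tau_j$.

Two measures of complexity will be used.

- Let $N(t)$ be the supremum, over points of $S$, of the number of regular trajectories of duration at most $t$ that end at that point. The *folding rate* is $h_f=\limsup_{t\to\infty}t^{-1}\log N(t)$.

- Two words are *$\varepsilon$-separated* if their lengths differ, or if some pair of corresponding entries differs by more than $\varepsilon$. Let $N(t,\varepsilon,\tau_m)$ be the supremum of the sizes of $\varepsilon$-separated sets of words of duration at most $t$ whose entries all exceed $\tau_m$. The *entropy* is
$$h(\tau_m)=\lim_{\varepsilon\to0}\ \limsup_{t\to\infty}\ t^{-1}\log N(t,\varepsilon,\tau_m).$$

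The function $h$ is nonincreasing, and every word counted in $h(\tau_m)$ is generated by $\mathcal H_{\tau_m}$.

### 2.2. The volume identity

Let $\mu$ be the finite measure on $S$ with density $|\nu|$ relative to surface measure. Write $\operatorname{Jac}$ for the absolute Jacobian relative to $\mu$.

**Proposition 2.1.** *Under Assumption A, every regular $\mathbf s\in S$ satisfies*

$$\operatorname{Jac}\Pi(\mathbf s)=\frac{|\det M(T(\mathbf s))|}{\|g(\mathbf s)\|^{d}}.\tag{3}$$

*Proof.* Put $\hat g=-g$ and $M=M(T(\mathbf s))$. By (2), for $\mathbf v\in\Sigma$,

$$D\hat g\,\mathbf v=M\mathbf v+(DT\,\mathbf v)\,MF\mathbf s .$$

For a basis $\mathbf v_1,\dots,\mathbf v_{d-1}$ of $\Sigma$, column operations give

$$\det[D\hat g\,\mathbf v_1,\dots,D\hat g\,\mathbf v_{d-1},MF\mathbf s]=\det M\,\det[\mathbf v_1,\dots,\mathbf v_{d-1},F\mathbf s].$$

The form $\mathbf y\mapsto\det[\mathbf v_1,\dots,\mathbf v_{d-1},\mathbf y]$ is a nonzero multiple of $c\mathbf y$. Also $cMF\mathbf s=\nu(\hat g(\mathbf s))$ by (2). Therefore

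$$|\det Dg|\,|\nu(g(\mathbf s))|=|\det M|\,|\nu(\mathbf s)|.$$

Since $g$ is positively homogeneous of degree one, the Jacobian of $\Pi$ for surface measure is $|\det Dg|/\|g(\mathbf s)\|^{d-1}$. Multiplying by $|\nu(\Pi\mathbf s)|/|\nu(\mathbf s)|$ gives (3). □

## 3. Lower bounds on complexity

The following assumption compares prescribed resets with zero-crossing resets. The rates $\delta$ and $\gamma$ may have either sign.

*Assumption B*: There are real numbers $\delta,\gamma,K$, with $\kappa:=\delta+d\gamma>0$, such that:

- $\det M(t)\ge e^{\delta t}$ for all $t\ge0$;
- every solution of $\mathcal H_0$ with $\mathbf w(0,0)=0$ satisfies $\|\mathbf x(t,j)\|\le Ke^{-\gamma t}\|\mathbf x(0,0)\|$.

By the first condition, no schedule gives a uniform decay rate above $-\delta/d$. Thus $\kappa>0$ says that the zero-crossing law does better than this limit.

### 3.1. Any number of non-reset states

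**Proposition 3.1.** *Under Assumptions A and B:*

1. *For $\mu$-almost every $\mathbf s$, all iterates $\Pi^k(\mathbf s)$ are defined.*
2. *Every regular trajectory satisfies $\operatorname{Jac}\Pi^k(\mathbf s)\ge K^{-d}e^{\kappa t_k(\mathbf s)}$. No regular periodic orbit is a sink, and $d\ge3$.*
3. *$h_f\ge\kappa$.*

*Proof.* 1. The states of $\Sigma$ whose error is negative for all $t>0$ form a convex cone. If it had positive measure, it would span $\Sigma$. Its solutions flow forever, so $e^{At}J\mathbf z=O(e^{-\gamma t})$ for every $\mathbf z\in\Sigma$. Applying $A$ gives the same estimate on $F\Sigma$. Then $\det M(t)=O(e^{-d\gamma t})$, contradicting $\kappa>0$.

Next let $l(t)=cM(t)|_\Sigma$. Apply Sard's theorem to the projection onto $\Sigma$ of the manifold

$$\{(t,\mathbf z):t>0,\ l(t)\ne0,\ l(t)\mathbf z=0\}.$$

It shows that almost no $\mathbf z$ has a multiple zero at a time where $l(t)\neq0$. The zeros of $l$ are isolated. At each of them $l'(t)\ne0$, since otherwise (2) would give $cM(t)=0$. So each contributes only a hyperplane of states with a multiple zero.

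Almost every $\mathbf s$ is therefore regular. By (3), $\Pi$ is a local diffeomorphism, so preimages of null sets are null.

2. By (3), homogeneity and the chain rule,

$$\operatorname{Jac}\Pi^k(\mathbf s)=\frac{\prod_j\det M(\tau_j)}{\|g^k(\mathbf s)\|^d}\ge K^{-d}e^{\kappa t_k(\mathbf s)}.$$

If $\Pi^k(\mathbf s)=\mathbf s$, apply this to multiples of $k$ to obtain $|\det D\Pi^k(\mathbf s)|\ge e^{\kappa t_k(\mathbf s)}>1$. If $d=2$, then $S$ is one point, which is regular by part 1, and the Jacobian equals one. This is a contradiction.

3. The area formula gives

$$\mu(S)N(t)\ge\sum_{k\ge1}\int_{\{t_k\le t\}}\operatorname{Jac}\Pi^k\,d\mu .$$

Multiply by $e^{-\kappa t}$ and integrate over $t>0$. By parts 1 and 2, each $k$ contributes at least $K^{-d}\mu(S)/\kappa$. Thus $\int_0^\infty e^{-\kappa t}N(t)\,dt=\infty$. Since $N$ is nondecreasing, $h_f\ge\kappa$. □

### 3.2. Three non-reset states

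Let $d=3$. Choose observer coordinates, in which $c=(1,0,0)$, $F\mathbf b_3=\mathbf b_2$ and $F\mathbf b_2=\mathbf b_1$. This changes only the constant $K$. Put $\Psi(t)=M(t)\mathbf b_3$ and $\psi=c\Psi$. By (2),

$$M=[\Psi'',\Psi',\Psi],\qquad cM(t)(0,z_2,z_3)^\top=z_2\psi'(t)+z_3\psi(t).\tag{4}$$

Near zero, $\psi(t)=t^2/2+O(t^3)$. Parametrize $S$ by $\mathbf s=(0,-\sqrt{1-u^2},u)$, with $-1<u<1$. Then $d\mu=du$, so $\operatorname{Jac}\Pi=|d\Pi/du|$.

**Lemma 3.2.** *Under Assumption A with $d=3$, there is $\ell>0$ such that, starting from $(\mathbf z,0)\ne0$ and under any schedule, the error has at most two zeros in $[0,\ell]$.*

*Proof.* Normalize $\|\mathbf z\|=1$. On $[0,\ell]$, both $\mathbf z(t)-\mathbf z(0)$ and $\mathbf w(t)$ are $O(\ell)$, uniformly in the schedule. The function $\dot e$ is Lipschitz, and almost everywhere

$$(e,\dot e,\ddot e)=(c\mathbf z,\ cF\mathbf z,\ cF^2\mathbf z+cFA_{12}\mathbf w).$$

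By observability, for small $\ell$ one of these three functions keeps a strict sign. Rolle's theorem gives the claim. □

**Lemma 3.3.** *Under Assumptions A and B with $d=3$:*

1. *The function $\psi$ has a first positive zero $\Delta$. All but finitely many $u$ are regular, and $T$ is monotone in $u$ and at most $\Delta$.*
2. *There is $\varepsilon_0>0$ such that distinct regular trajectories with the same endpoint have $\varepsilon_0$-separated words.*

*Proof.* 1. If $\psi$ had no positive zero, the solution from $J\mathbf b_3$ could flow forever. Then $e^{At}J\mathbf b_3$ and its first two derivatives would be $O(e^{-\gamma t})$. By (4), this contradicts $\kappa>0$.

The function $\psi'+(z_3/z_2)\psi$ is positive for small $t>0$ and nonpositive at $\Delta$. At each $t\in[0,\Delta]$ it is nonincreasing in $u$. Hence its first zero is at most $\Delta$ and is monotone in $u$.

At a multiple zero, $(z_2,z_3)$ lies in the kernel of $\left(\begin{smallmatrix}\psi'&\psi\\\psi''&\psi'\end{smallmatrix}\right)$. This matrix never vanishes, because $M$ is invertible. Its determinant is analytic and not identically zero. So only finitely many $u$ are not regular.

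2. For a unit vector $\mathbf v\in\Sigma$, put $\mathbf y(t)=M(t)^{-1}\mathbf v$. By (2), $M^{-1}M'=F+\mathbf k(t)c$ for an analytic column $\mathbf k$, and thus

$$\mathbf y'=-(F+\mathbf k(t)c)\mathbf y .$$

In observer coordinates, a triple zero of $y_1$ would force $\mathbf y=0$. By compactness and Rolle's theorem, there is $\varepsilon_0>0$, independent of $\mathbf v$, such that $y_1$ never has three zeros in a subinterval of $[0,\Delta]$ of length $\varepsilon_0$.

Trajectories of different lengths have separated words by definition. Two trajectories of equal length merge at some step, where $\mathbf s\ne\tilde{\mathbf s}$ and $\Pi\mathbf s=\Pi\tilde{\mathbf s}=\mathbf v$. Then $\mathbf y(T(\mathbf s))$ and $\mathbf y(T(\tilde{\mathbf s}))$ are negative multiples of $\mathbf s$ and $\tilde{\mathbf s}$. The two times are therefore distinct zeros of $y_1$, and $y_1'=-y_2<0$ at both. A third zero lies between them, so they differ by more than $\varepsilon_0$. □

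**Proposition 3.4.** *Under Assumptions A and B with $d=3$,*

$$h(0)\ \ge\ \lim_{\tau_m\downarrow0}h(\tau_m)\ \ge\ \delta+3\gamma .$$

*For every sufficiently small $\tau_m>0$, the angle map of $\mathcal H_{\tau_m}$ has infinitely many periodic points.*

*Proof.* Fix $\varepsilon\in(0,\kappa)$. By Lemma 3.2, $t_k\ge\ell\lfloor k/2\rfloor$. Choose $k$ so large that every $\theta\ge\ell\lfloor k/2\rfloor$ satisfies

$$\tfrac15\big(K^{-3}e^{\kappa(\theta-1)}-2\big)-1\ \ge\ e^{(\kappa-\varepsilon)\theta}\ \ge\ 2.\tag{5}$$

By Lemma 3.3, $\Pi$ has finitely many strictly monotone branches. Hence $\Pi^k$ is defined on $[-1,1]\setminus\mathcal E_k$ for a finite set $\mathcal E_k$ containing $\pm1$. On each component, every $\tau_j$ is continuous, bounded and monotone, so $t_k$ is uniformly continuous.

Divide $[-1,1]$ into equal closed cells, and call a cell *good* if it misses $\mathcal E_k$. Take the cells so small that $t_k$ varies by at most one on each good cell, and any four consecutive cells include a good one. For a good cell $I$, put $\theta_I=\max_I t_k\le k\Delta$.

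By Proposition 3.1, $\Pi^k(I)$ contains at least $K^{-3}e^{\kappa(\theta_I-1)}-2$ consecutive cells. In each block of five, select a good cell among the first four. By (5), this gives at least $e^{(\kappa-\varepsilon)\theta_I}$ pairwise disjoint good cells in $\Pi^k(I)$. Call them the *successors* of $I$.

Start at a good cell $I_0$ and repeatedly choose a successor uniformly at random. Stop at the first $I_p$ for which

$$\theta_{I_0}+\dots+\theta_{I_{p-1}}>t-k\Delta .$$

Each stopped path has probability at most $e^{-(\kappa-\varepsilon)(t-k\Delta)}$, so there are at least $e^{(\kappa-\varepsilon)(t-k\Delta)}$ such paths. A fraction of them, bounded below independently of $t$, end in one common cell.

Pull a point of that cell back along these paths. This gives regular trajectories of duration at most $t$ with a common endpoint. They are distinct because successors are disjoint, so their words are $\varepsilon_0$-separated. All their intervals exceed some $\tau_0>0$, by compactness of the good cells. Thus $h(\tau_m)\ge\kappa-\varepsilon$ for $\tau_m\le\tau_0$.

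Finally, take a strongly connected component of the successor graph that no edge leaves, and a cell $I$ in it. Two different successors of $I$ lead back to $I$. Concatenating these cycles gives arbitrarily many closed paths of a common length. Each path gives a subinterval of $I$ that is mapped onto $I$, and hence a periodic point. Different paths of equal length give different points. For $\tau_m\le\tau_0$, these are periodic points of the angle map of $\mathcal H_{\tau_m}$. □

### 3.3. A case with relative degree one

**Example 3.5.** The condition $cA_{12}=0$ cannot be omitted from Proposition 3.1. Take $d=2$, $c=(1,0)$ and

$$A=\begin{pmatrix}1/5&1&-1/4\\-3/4&1/5&0\\1&0&1/5\end{pmatrix},\qquad M(t)=e^{t/5}\begin{pmatrix}\cos t&\sin t\\-\frac34\sin t&\frac14+\frac34\cos t\end{pmatrix}.$$

The other parts of Assumption A hold, and $\det M(t)=e^{2t/5}(3+\cos t)/4\ge1$. For $t\ge7/4$, this follows from $e^{0.7}>2$. For $t\le7/4$, it follows from $(1+2t/5)(1-t^2/8)\ge1$.

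After the second jump of a nonzero solution of $\mathcal H_0$, every reset interval of positive length equals $\pi$ and multiplies $\|\mathbf z\|$ by $e^{\pi/5}/2<1$. So Assumption B holds with $\delta=0$ and $\gamma=(\log2)/\pi-1/5>0$, although $h_f=h(0)=0$.

## 4. Stable loops beyond both criteria

**Proposition 4.1.** *Let the plant be $1/(s^2+p_1s+p_0)$, with $p_0,p_1$ real. Let $\delta,\gamma$ be real, and let $\bar\kappa>\kappa=\delta+3\gamma>0$. There is a right reset controller, with one non-reset state and finitely many reset states, whose closed loop satisfies Assumption A with $d=3$ and has the following properties.*

1. *$\det M(t)\ge e^{\delta t}$ for all $t\ge0$.*
2. *There are $K,\tau^*>0$ such that, for $0\le\tau_m\le\tau^*$, every solution of $\mathcal H_{\tau_m}$, from any initial state, satisfies $\|\mathbf x(t,j)\|\le Ke^{-\gamma t}\|\mathbf x(0,0)\|$.*
3. *Both $h(0)$ and $h_f$ belong to $[\kappa,\bar\kappa]$.*

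**Corollary 4.2.** *Take $\delta,\gamma>0$ in Proposition 4.1. For all sufficiently small $\tau_m>0$, the system $\mathcal H_{\tau_m}$ is globally asymptotically stable. Nevertheless:*

1. *Under any schedule, every initial state $J\mathbf z$ with $\mathbf z$ outside a proper subspace gives an unbounded trajectory. The Lyapunov inequalities of [1, Propositions 4.4 and 4.8] are infeasible even when imposed on a single interval sequence.*
2. *The angle map has infinitely many periodic points, so neither [1, Proposition 4.2] nor [1, Corollary 4.3] applies.*

*Proof.* Stability follows from Proposition 4.1, since $t\to\infty$ as $t+j\to\infty$ when $\tau_m>0$. Under a schedule, the transition matrix of $\mathbf z$ has determinant at least $e^{\delta t}$. The states with bounded trajectories therefore form a proper subspace. The cited inequalities would force the products $M(\tau_k)\cdots M(\tau_1)$ to tend to zero, which their determinants exclude. Part 2 follows from Proposition 3.4. □

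In particular, replaying the reset instants of a convergent solution makes almost every other initial state $J\mathbf z$ give an unbounded trajectory. The rest of this section proves Proposition 4.1.

### 4.1. A loop from two scalar functions

Fix $a=1/4$. Consider real functions $\psi,\eta$ with

$$(\psi,\psi',\psi'',\psi''')(0)=(0,0,1,a),\qquad(\eta,\eta',\eta'')(0)=(1,0,0),\tag{6}$$

and put $\Psi=(\psi,\psi'-a\psi,\eta)^\top$.

**Lemma 4.3.** *Suppose that $\psi,\eta$ satisfy (6) and solve a linear differential equation with constant real coefficients and monic characteristic polynomial $p$. Then there is a system satisfying Assumption A, in observer coordinates with $d=3$, such that $A$ has characteristic polynomial $p$ and $M=[\Psi'',\Psi',\Psi]$.*

*Proof.* Let $A$ be a companion matrix of $p$, with cyclic vector $\mathbf x_0$. Choose rows $C,D$ such that $\psi=Ce^{At}\mathbf x_0$ and $\eta=De^{At}\mathbf x_0$. Let $R$ have rows $C$, $CA-aC$ and $D$. By (6),

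$$R\,[A^2\mathbf x_0,A\mathbf x_0,\mathbf x_0]=I .$$

Use these three columns, followed by a basis of $\ker R$, as the basis of the state space. Then $\mathbf z=R\mathbf x$ and $M=[\Psi'',\Psi',\Psi]$. Moreover, $AJ\mathbf b_3=J\mathbf b_2$ and $AJ\mathbf b_2=J\mathbf b_1$, which gives the observer form and $A_{21}=Bc$. Finally, $\dot z_1=az_1+z_2$ gives $cA_{12}=0$. □

Identify $(0,z_2,z_3)\in\Sigma$ with the complex number $z_3+iz_2$, and define

$$W=\det\begin{pmatrix}\psi''&\psi'&\psi\\\psi'''&\psi''&\psi'\\\eta''&\eta'&\eta\end{pmatrix},\qquad Z=-\psi'+i\psi,\qquad\Omega=\psi\eta'-\psi'\eta+i(\psi\psi''-\psi'^2).$$

For the system of Lemma 4.3, $W=\det M$. If $Z(t)\ne0$, the states of $\Sigma$ whose error vanishes at $t$ are the real multiples of $Z(t)$, and

$$M(t)Z(t)=\Omega(t).\tag{7}$$

Where $\psi\ne0$, put $X=\psi'/\psi$ and $\Gamma=\eta/\psi+iX$. Factoring $\psi$ out of the Wronskian gives

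$$\Omega=\psi^2\Gamma',\qquad W=\psi^3\operatorname{Im}(\overline{\Gamma'}\,\Gamma''),\qquad\operatorname{Im}(\overline\Omega\,\Omega')=\psi W.\tag{8}$$

So the gain from one reset to the next depends on the speed of the plane curve $\Gamma$, while the determinant also depends on how fast that curve turns. The construction keeps the gain small and makes the turning very fast.

### 4.2. Design of the two functions

**Lemma 4.4.** *Let $0<\varepsilon<1/32$. There are constants $T_1\in(3\pi/2,2\pi)$ and $\sigma_0\ge1$ such that the following holds for all large $L$, with $L_0=T_1+L-\sigma_0$.*

*There are $\psi,\eta$ satisfying (6), each a finite real linear combination of $e^t\cos t$, $e^t\sin t$ and $e^{-kt}$ with integers $k\ge1$. The oscillatory part of $\psi$ is nonzero, and:*

1. *$W(t)\ge e^{(a-2\varepsilon)t}$ for all $t\ge0$.*
2. *$\psi$ has a first positive zero $\Delta>L_0$, which is simple. Also, $\psi'>0$ on $(0,1]$, and $X>X(3\pi/2)$ on $[T_1,L_0]$.*
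3. *$0<|\Omega(t)|\le e^{\varepsilon t}|Z(t)|$ on $(0,T_1]\cup[L_0,\Delta]$.*
4. *$\arg\Omega$ increases strictly on $(0,\Delta]$, starting from $\pi$. It is less than $3\pi/2$ at $t=1$ and less than $3\pi$ at $T_1$. On $[L_0,\Delta]$ it increases by at most $\sigma_0^2(L^4e^{aL}+1)+2\pi$.*

*Proof.* A piecewise analytic pair is built first, and then approximated.

*First piece.* Start with

$$\psi=\frac{e^{at}-\cos t-a\sin t}{1+a^2},\qquad\eta=e^{at}-a\psi'.$$

These functions satisfy (6). We have $\psi>0$ for $t>0$ and $\psi'>0$ on $(0,1]$. Since $e^{3\pi/8}<4$, we also have $\psi'(3\pi/2)<0<\psi'(2\pi)$. Choose a zero $T_1$ of $\psi'$ between these two points, and use this pair on $[0,T_1]$. Put

$$x_*=-X(3\pi/2)>0,\qquad\sigma_0=\max\{1,2/x_*\}.$$

On this piece, $[\Psi'',\Psi',\Psi]$ is the fundamental matrix of

$$\dot z_1=az_1+z_2,\qquad\dot z_2=z_3-z_1,\qquad\dot z_3=az_1.$$

The trace is $a$, and $z_3-z_1+iz_2$ rotates with unit angular speed. Hence $W=e^{at}$ and $\Omega=e^{it}Z$. Since $0<\arg Z<\pi$, this gives $\arg\Omega(1)<\pi+1$ and $\arg\Omega(T_1)=T_1+\pi/2<3\pi$.

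*Second piece.* Put $T_2=T_1+L$ and $\sigma=T_2-t$. Continue $\Gamma$ continuously on $[T_1,T_2)$ by

$$\Gamma'=\sigma^{-2}Q,\qquad Q=-i+(2+r\sigma^2)e^{-i\omega\sigma^2}.\tag{9}$$

Continuity of $\Gamma'$ at $T_1$ requires

$$(2L^{-2}+r)e^{-i\omega L^2}=\Gamma'(T_1)+iL^{-2}.$$

This determines $r$, which tends to $|\Gamma'(T_1)|>0$ as $L\to\infty$. It determines $\omega$ modulo $2\pi/L^2$, so we can take

$$L^4e^{aL}\le\omega\le L^4e^{aL}+1 .$$

Recover $\psi$ from $\psi'=X\psi$, and put $\eta=\psi\operatorname{Re}\Gamma$. At $T_1$, the function $\psi$ is $C^2$ and $\eta$ is $C^1$.

Since $X(T_1)=0$, integration of (9) gives

$$X=-\frac1\sigma+\frac1L-E(\sigma),\qquad E(\sigma)=\int_\sigma^L(2s^{-2}+r)\sin(\omega s^2)\,ds .$$

The function $E$ is entire. The second mean value theorem gives

$$|E(\sigma)|\le\frac{2\sigma^{-3}+r\sigma^{-1}}{\omega},\qquad0<\sigma\le L.\tag{10}$$

Let $\sigma_1=\sqrt{\pi/\omega}$. For large $L$ and $\sigma\ge\sigma_1$, we obtain $|\sigma E|\le2/\pi+r/\omega\le0.7$. On $(0,\sigma_1]$ the integrand lies between $0$ and $2\omega+r$, so there

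$$-0.7/\sigma_1\le E\le0.7/\sigma_1+(2\omega+r)\sigma_1 .$$

Consequently $\sigma E\ge-0.7$ on all of $(0,L]$, and $\int_0^L|E|$ is bounded independently of $L$. Integrating $X$ gives

$$\psi=\frac{\sigma\,b(\sigma)}L,\qquad b(\sigma)=\psi(T_1)\exp\Big(1-\frac\sigma L-\int_\sigma^LE\Big).$$

On $[0,L]$, the analytic function $b$ lies between positive constants independent of $L$. Also, $\operatorname{Re}\Gamma-2/\sigma$ is entire. Thus $\psi$ and $\eta$ extend analytically to $T_2$, where $\psi$ has a simple zero.

Write $\rho=2+r\sigma^2$ and $\varphi=-\omega\sigma^2$. Differentiation in $t$ gives, for large $L$,

$$\operatorname{Im}(\overline QQ')=2\sigma\big[\omega\rho(\rho-\sin\varphi)-r\cos\varphi\big]\ge2\sigma\omega .$$

By (8), $W\ge2\omega b^3/L^3\ge e^{aT_2}$ on this piece.

For $\sigma_0\le\sigma\le L$, estimate (10) gives

$$X\ge-1/\sigma_0-(2+r)/\omega>-x_* .$$

For $\sigma\le\sigma_0$, we have $\sigma X\le-0.3+\sigma_0/L\le-1/4$. Hence

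$$|Z|\ge|\psi'|\ge\frac b{4L},\qquad0<|\Omega|=\frac{b^2|Q|}{L^2}\le\frac{b^2(3+r\sigma_0^2)}{L^2}.$$

Thus $|\Omega|\le|Z|/2$ on $[L_0,T_2]$ for large $L$. Since $\rho>1$, the argument of $Q$ stays within $\pi/2$ of $\varphi$. So $\arg\Omega$ increases by at most $\omega\sigma_0^2+\pi$ on $[L_0,T_2]$.

*Third piece.* For $t\ge T_2$, continue both functions as solutions of the third-order equation with characteristic roots $-1$ and $1\pm i$. Match $\psi,\psi',\psi'',\eta,\eta'$ at $T_2$. Choose $\eta''(T_2^+)$ to make $W$ continuous. This is possible because the coefficient of $\eta''$ in $W$ is $\psi'(T_2)^2\ne0$.

The roots add up to one, so $W(t)=W(T_2)e^{t-T_2}\ge e^{at}$. The continuation of $\psi$ is nonzero and vanishes at $T_2$, so its oscillatory part is nonzero.

*Smoothing.* The pair is now $C^2\times C^1$ and piecewise analytic. Blend it with its mollification, using a fixed smooth cutoff that equals one near $T_1$ and $T_2$ and has compact support in $(2,\infty)$. The resulting smooth pair $\tilde f$ is arbitrarily close to the original in $C^2\times C^1$.

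The determinant $W$ is affine in $(\psi''',\eta'')$, with coefficients depending continuously on $\psi,\psi',\psi'',\eta,\eta'$. Up to a uniformly small error, the new values of $(\psi''',\eta'')$ are averages of the bounded old values at nearby times. A sufficiently fine mollification therefore has $\tilde W\ge e^{(a-\varepsilon)t}$ for all $t\ge0$.

*Approximation by exponentials.* Let $f_1$ be the pair from the third piece, extended to all $t$ by its differential equation. Since $\tilde f-f_1$ has compact support in $[0,\infty)$, it equals $e^{-2t}G(e^{-t})$ for some $G\in C^\infty([0,1],\mathbb R^2)$.

Approximate $G$ in $C^4$ by polynomials with the same derivatives at $1$ through order three. To do so, approximate $G^{(4)}$ uniformly and integrate. The resulting pairs have the required form and satisfy (6). Their errors, with four derivatives, are $o(1)e^{-2t}$.

Since $\tilde f$ and its derivatives are $O(e^t)$, both $W-\tilde W$ and its derivative tend to zero uniformly on $[0,\infty)$. The difference vanishes at $0$. So eventually

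$$|W-\tilde W|\le\varepsilon t\le e^{(a-\varepsilon)t}-e^{(a-2\varepsilon)t},$$

which proves property 1.

On $[0,1]$, the functions $\psi/t^2$ and $\psi'/t$ converge uniformly to positive limits. The functions $Z/t$ and $\Omega/t$ converge in $C^1$ to nowhere vanishing limits, and they equal $-1$ at $0$. Hence $\log|\Omega/Z|$ vanishes at $0$ and tends to zero in $C^1[0,1]$. This gives property 3 on $(0,1]$.

On $[1,T_2+1]$, the functions $\psi,\psi',Z,\Omega$ are uniformly close to those of the piecewise pair. The remaining inequalities have positive margins, and the simple zero at $T_2$ persists. They therefore hold once both approximations are fine enough. Finally, $\arg\Omega$ is strictly increasing by (8). □

Apply Lemma 4.3 to this pair. The matrix $A$ can be chosen with eigenvalues $1\pm i$ and distinct negative integers. This system is used in the next two subsections.

### 4.3. Growth of all solutions

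**Lemma 4.5.** *There are $K,\tau^*>0$ such that every solution of $\mathcal H_{\tau_m}$, with $0\le\tau_m\le\tau^*$, satisfies $\|\mathbf x(t,j)\|\le Ke^{2\varepsilon t}\|\mathbf x(0,0)\|$.*

*Proof.* *Flow intervals.* Let $\tau_m\le1$, and consider a flow interval starting at $\mathbf x_0$, with time measured from its start. The error has the form

$$\alpha e^t\cos(t+\varphi_0)+O(\|\mathbf x_0\|).$$

The amplitude $\alpha\ge0$ is comparable to the norm of the unstable component of $\mathbf x_0$, because the modes $1\pm i$ appear in $\psi$.

If the flow lasts until $t\ge2\pi+1$, the error does not change sign on $[t-2\pi,t]$. This forces $\alpha e^t=O(\|\mathbf x_0\|)$. Hence $\|\mathbf x(t)\|\le K_0\|\mathbf x_0\|$ throughout every flow interval, for a fixed $K_0$. It remains to bound the after-reset states from the second jump onward.

*Exact crossings.* Call $(\mathbf z,T)$ *admissible* if $0\ne\mathbf z\in\Sigma$, $T>0$, and $cM(t)\mathbf z$ vanishes at $T$ without changing sign on $[0,T]$. This includes tangential zeros.

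If $z_2=0$, the error is a multiple of $\psi$ and changes sign at $\Delta$, so $T=\Delta$. Otherwise normalize $z_2=1$. The error is then $\psi(X+z_3)$ on $(0,\Delta)$, and it is negative at $\Delta$. So $T<\Delta$ and $X(T)=\min_{(0,T]}X$. Property 2 of Lemma 4.4 excludes $T\in[T_1,L_0]$. By (7) and property 3, every admissible pair satisfies

$$T\in(0,T_1)\cup(L_0,\Delta],\qquad\|M(T)\mathbf z\|\le e^{\varepsilon T}\|\mathbf z\|.\tag{11}$$

For $\tau_m=0$, every step from a nonzero state after the second jump has length zero or is admissible. This settles that case.

*Positive dwell-time.* Let $t_j$ be the jump times, and let $q_j$ be the value of $q$ after jump $j\ge1$. By (1),

$$q_je(t_j)\le0\le q_je(t_{j+1}).$$

Thus every $[t_j,t_{j+1}]$ contains a zero of $e$. Five consecutive intervals contain at least three distinct zeros. Lemma 3.2 then gives $t_{j+5}-t_j>\ell$, unless the state is zero.

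If $t_{j+1}-t_j>\tau_m$, then $e(t_{j+1})=0$. Otherwise $t_{j+1}-t_j=\tau_m$, and the zero in that interval gives $|e(t_{j+1})|=O(\tau_m)\|\mathbf z(t_{j+1})\|$.

We claim that, for sufficiently small $\tau_m$, every step with $j\ge2$ satisfies

$$\|\mathbf z(t_{j+1})\|\le e^{\varepsilon\ell/5}\,e^{\varepsilon(t_{j+1}-t_j)}\|\mathbf z(t_j)\|.\tag{12}$$

Otherwise there are violating steps with $\tau_m\to0$. Along a subsequence, their normalized initial states tend to a unit vector $\mathbf z_*\in\Sigma$, and their lengths tend to some $T_*\in[0,\infty]$.

The error of each step keeps one sign after time $\tau_m$. Hence the error from $\mathbf z_*$ does not change sign on $[0,T_*)$, which forces $T_*\le\Delta$. Either $T_*=0$, or the steps eventually end at zeros of $e$ and $(\mathbf z_*,T_*)$ is admissible. In both cases $\|M(T_*)\mathbf z_*\|\le e^{\varepsilon T_*}$, contradicting the violation of (12).

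There are at most $5(t/\ell+1)$ such steps up to time $t$. Multiplying the estimates (12) proves the lemma. □

The system thus satisfies Assumption B with

$$\delta_0=a-2\varepsilon,\qquad\gamma_0=-2\varepsilon,\qquad\kappa_0=a-8\varepsilon>0 .$$

### 4.4. Counting the reset interval sequences

**Lemma 4.6.** *For $L$ sufficiently large, $h_f\le a+\varepsilon$ and $h(0)\le a+\varepsilon$.*

*Proof.* For regular $\mathbf s$ and $T=T(\mathbf s)$, we have $T<\Delta$, and (7) gives

$$\mathbf s=-\frac{Z(T)}{|Z(T)|},\qquad\Pi(\mathbf s)=\frac{\Omega(T)}{|\Omega(T)|}.$$

If $T\le1$, then $\mathbf s$ has coordinate $u>0$, because $\psi'(T)>0$. Its image has $u<0$, because $\pi<\arg\Omega(T)<3\pi/2$. So two consecutive intervals cannot both be at most one. A word of duration at most $t$ therefore has length at most $2t+1$.

By (11), every interval is either *early*, with $T<T_1$, or *late*, with $T>L_0$. By property 4 of Lemma 4.4, each point of $S$ has at most one early preimage, and at most

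$$\Lambda=\frac{\sigma_0^2(L^4e^{aL}+1)}{2\pi}+2$$

late preimages. For $k\le2t+1$,

$$\sum_{j\le t/L_0}\binom kj\le L_0^{\,t/L_0}(1+1/L_0)^k\le L_0^{\,t/L_0}e^{(2t+1)/L_0}.$$

Consider the regular trajectories that end at a given point, have length at most $2t+1$, and have at most $t/L_0$ late intervals. Their number is at most

$$N_1(t)=(2t+2)\,(\Lambda L_0)^{t/L_0}e^{(2t+1)/L_0}.$$

The exponential growth rate of $N_1$ is $(\log\Lambda+\log L_0+2)/L_0$, which tends to $a$ as $L\to\infty$. This bounds $h_f$.

Now fix $k\le2t+1$, and let $\mathcal E$ be the finite set of nonregular points of $(-1,1)$. The domain of $\Pi^k$ is a finite union of open intervals, on each of which the early/late pattern is constant. Keep those that contain a point of duration at most $t$. Their patterns have at most $t/L_0$ late entries.

An endpoint other than $\pm1$ reaches $\mathcal E$ after fewer than $k$ regular steps. By continuity, these steps follow the same pattern. So at most $2(2+|\mathcal E|N_1(t))$ intervals are kept.

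On each of them, all $k$ entries of the word are monotone functions of $u$ with values in $[0,\Delta]$. Each therefore contributes at most $1+k\Delta/\varepsilon_1$ words to an $\varepsilon_1$-separated set. Summing over $k$ adds only a polynomial factor, which proves the bound on $h(0)$. □

### 4.5. Prescribing the rates and the plant

*Proof of Proposition 4.1.* Choose $\varepsilon\in(0,1/32)$ such that $\kappa(a+\varepsilon)/(a-8\varepsilon)\le\bar\kappa$, and take the system above. Replace $A$ by $\lambda A+\beta I$, where

$$\lambda=\kappa/\kappa_0,\qquad\beta=\lambda\gamma_0-\gamma .$$

Solutions become $e^{\beta t}\mathbf x(\lambda t,j)$, with all reset intervals and dwell-times divided by $\lambda$. Assumption A is preserved. The new rates are $\lambda\delta_0+3\beta=\delta$ and $\lambda\gamma_0-\beta=\gamma$. Both measures of complexity are multiplied by $\lambda$. Parts 1–3 now follow from Lemmas 4.4–4.6 and Propositions 3.1 and 3.4.

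It remains to exhibit the plant. Comparing coefficients determines real numbers $\alpha_0,\alpha_1,D_r$ such that

$$\det(sI-F)=(s-\alpha_1)(s^2+p_1s+p_0+D_r)+\alpha_0 .$$

Put $H=c\big(F^2+p_1F+(p_0+D_r)I\big)$, $y=-e$ and $\xi=-H\mathbf z$. By observability, $(y,\dot y,\xi)$ are coordinates for $\mathbf z$. The Cayley–Hamilton theorem gives

$$\begin{aligned}\ddot y+p_1\dot y+p_0y&=\xi+D_re-cFA_{12}\mathbf w,\\ \dot\xi&=\alpha_1\xi+\alpha_0e-HA_{12}\mathbf w,\\ \dot{\mathbf w}&=A_{22}\mathbf w+Be .\end{aligned}$$

This is the given plant in feedback with a right reset controller whose only non-reset state is $\xi$. □

## 5. Conclusions

Under Assumption A, a zero-crossing law that decays faster than the volume limit of prescribed schedules must have an expanding and folding angle map. With three non-reset states, the entropy of the reset intervals is then at least $\delta+3\gamma$, and this bound cannot be raised. The loops of Corollary 4.2 show that restricting the Lyapunov test of [1] to fewer interval sequences cannot make it complete, even in combination with the finite periodic-point test. A criterion that covers these loops has to use the relation between the state and its own reset instant, as (7) does.

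Some questions remain open. For $d>3$, the bound is proved only for the folding rate, and not for the entropy of the interval sequences. The construction gives no estimate of the number of reset states or of $\tau^*$. In particular, it does not decide whether Assumptions A and B can hold with a single Clegg integrator.

## References

[1] A. Baños, A. Barreiro, Reset control systems: the zero-crossing resetting law, arXiv:2105.13950, 2021.

[2] A. Baños, A. Barreiro, *Reset Control Systems*, Springer, 2012.

[3] A. Baños, J. Carrasco, A. Barreiro, Reset times-dependent stability of reset control systems, *IEEE Transactions on Automatic Control* 56, 2011.

[4] O. Beker, C. V. Hollot, Y. Chait, H. Han, Fundamental properties of reset control systems, *Automatica* 40, 2004.

[5] C. Briat, Convex conditions for robust stability analysis and stabilization of linear aperiodic impulsive and sampled-data systems under dwell-time constraints, *Automatica* 49, 2013.

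[6] W. Clark, A. Bloch, Invariant forms in hybrid and impact systems and a taming of Zeno, arXiv:2101.11128, 2021.

[7] J. C. Clegg, A nonlinear integrator for servomechanisms, *Transactions of the AIEE, Part II* 77, 1958.

[8] C. P. Dettmann, R. M. Jungers, P. Mason, Lower bounds and dense discontinuity phenomena for the stabilizability radius of linear switched systems, arXiv:2002.10369, 2020.

[9] G. de A. Gleizer, M. Mazo Jr., Chaos and order in event-triggered control, arXiv:2201.04462, 2022.

[10] R. Goebel, R. G. Sanfelice, A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*, Princeton University Press, 2012.

[11] M. Gromov, *Partial Differential Relations*, Springer, 1986.

[12] K. R. Krishnan, I. M. Horowitz, Synthesis of a non-linear feedback system with significant plant-ignorance for prescribed system tolerances, *International Journal of Control* 19, 1974.

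[13] G. N. Nair, R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, *SIAM Journal on Control and Optimization* 43, 2004.

[14] D. Ruelle, Positivity of entropy production in nonequilibrium statistical mechanics, *Journal of Statistical Physics* 85, 1996.

[15] D. P. Stanford, J. M. Urbano, Some convergence properties of matrix sets, *SIAM Journal on Matrix Analysis and Applications* 15, 1994.
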